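# Optimal Sublinear Estimation of Opinion-Based Quantities in the Friedkin–Johnsen Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of estimating disagreement, polarization, internal conflict, controversy and disagreement-controversy in the Friedkin–Johnsen (FJ) model. On a graph with $n$ nodes, $m$ edges and average degree $\bar d\ge1$, Sun, Sun, Zhou and Zhang obtain absolute error $n\epsilon$ with probability $1-\delta$ in time $O(\bar d\epsilon^{-4}\log^2\frac1\delta)$. We reduce the time to $O(\bar d\epsilon^{-2}\log\frac1\delta)$ and prove a matching query lower bound for each quantity.

Within the same time, every quantity $Q$ other than internal conflict is estimated with the smaller error $\epsilon\sqrt{nQ}$. Relative error $\epsilon$ for these four quantities takes time $O(\frac{m}{\epsilon^2Q}\log\frac1\delta)$. For internal conflict, the error $\epsilon\sqrt{nQ}$ costs an additional factor $\Theta(\log\frac1\epsilon)$, which is both sufficient and necessary. Our algorithms average the internal opinions along a continuous-time random walk.

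## 1 Introduction

Discussions on online social networks can leave their users divided, and models of opinion dynamics make it possible to measure this. In the Friedkin–Johnsen (FJ) model [1], each user compromises between a fixed internal opinion and the opinions expressed by neighbors. The equilibrium is summarized by disagreement $D$, polarization $P$, internal conflict $I$, controversy $C$ and disagreement-controversy $DC$.

Laplacian solvers approximate these quantities after reading the whole network [2]. Neumann, Dong and Peng [3] showed that local queries suffice for absolute error $n\epsilon$. Sun, Sun, Zhou and Zhang [4, Theorem 5.2] obtained the same error from $l$ partial rooted forests grown from $p$ random nodes, with $p,l=O(\epsilon^{-2}\log\frac1\delta)$. Their stated time is $O(rpl)$, where $r\le\bar d$.

Two questions remain. The first is the optimal running time. The second concerns the error: $D$ and $P$ can be far smaller than $n$, and then an error of $n\epsilon$ says little. Our contributions, stated for $\bar d\ge 1$, are as follows.

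- We introduce time-averaged walk samples, whose fluctuations are bounded by the disagreement and the polarization themselves. In time $O(\bar d\epsilon^{-2}\log\frac1\delta)$, they give error $n\epsilon$ for all five quantities and error $\epsilon\sqrt{nQ}$ for $Q\in\{D,P,C,DC\}$.
- For these four quantities we obtain relative error $\epsilon$ in time $O(\frac{m}{\epsilon^2Q}\log\frac1\delta)$, without prior knowledge of $Q$. The time is linear in $n/Q$, whereas the bound derived from [4] is quartic in $n/Q$.
- We prove that the query complexity of absolute error $n\epsilon$ is $\Theta(\bar d\min\{n,\epsilon^{-2}\log\frac1\delta\})$ for each of the five quantities.
- We prove that, on large graphs, error $\epsilon\sqrt{nI}$ for internal conflict has complexity $\Theta(\bar d\epsilon^{-2}\log\frac1\epsilon\log\frac1\delta)$.

## 2 Related Work

The algorithm of [3] takes time $\widetilde O(\kappa^3\epsilon^{-4}\log\frac1\delta)$, where $\kappa\ge1+\bar d$ is the condition number of the diagonally normalized matrix $\mathbf I+\mathbf L$. Feng, Li and Peng [5] estimate one expressed opinion with $O(d_{\max}\epsilon^{-2}\log\frac1\epsilon)$ queries. They also prove a lower bound, linear in the weighted degree, for one opinion at constant accuracy on weighted graphs. Kwok, Wei and Yang [6] estimate linear forms in the solution of a diagonally dominant system. This covers $DC$, also with relative error, in time at least quadratic in an inverse spectral gap. We know of no earlier matching bounds for the five quantities.

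Our bound also improves on [4] graph by graph. Each forest in [4] contains the $p$ sampled nodes and begins with a complete absorbing walk of expected length $\bar d$ [4, Lemma 4.1]. That algorithm therefore takes expected time $\Omega((\bar d+p)l)$ on every graph, while ours takes $O((1+\bar d)l)$. In particular, the expression $O(rpl)$, in which $r$ counts only nodes surviving loop erasure, can be valid only when $rp=\Omega(\bar d)$.

Several tools are borrowed. Multiplying two conditionally independent samples to estimate a squared mean is classical [7], and with absorbing walks it already gives our upper bound for error $n\epsilon$. The smaller error requires the moment bounds of Section 4. Opinions are also summed along walks in [3], and spectral formulas for the variance of time averages are standard [8]. We use the randomized truncation of [9], adaptive inner sampling as in [10], and a stopping rule in the style of [11]. Our hard instances use graph lifts [12] and the simulation of a graph query by one hidden symbol [13]. The extra logarithm for internal conflict is related to searching for biased coins of unknown bias and frequency [14, 15].

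## 3 Preliminaries

### 3.1 Graph and Laplacian Matrix

Let $\mathcal G=(V,E)$ be a simple undirected graph with $V=\{1,\dots,n\}$ and $m$ edges. We write $d_i$ for the degrees, $\bar d=2m/n$ for their average, $\mathbf L$ for the Laplacian, $\mathbf I$ for the identity, and $\|\cdot\|$ for the Euclidean norm.

An algorithm knows $n$. In unit time it can query a node's degree, its $j$-th neighbor, or its internal opinion. Our lower bounds also allow adjacency queries for pairs of nodes. Real arithmetic and sampling a uniform or exponential variable take unit time.

### 3.2 Friedkin–Johnsen Model

Given internal opinions $s\in[0,1]^n$, the equilibrium expressed opinions are $z=\mathbf\Omega s$, where $\mathbf\Omega=(\omega_{ij})=(\mathbf I+\mathbf L)^{-1}$ is the forest matrix. This matrix is symmetric and doubly stochastic. Hence $z\in[0,1]^n$, and $s$ and $z$ have the same average, denoted $\sigma$. We put $\bar z=z-\sigma\mathbf 1$.

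## 4 Time-Averaged Walk Sampling for Estimating Expressed Opinions

### 4.1 Continuous-Time Random Walk

The walk $X_t$ waits at node $i$ for an exponential time of rate $d_i$ and then moves to a uniform neighbor. It never leaves an isolated node. Its transition matrix is $e^{-t\mathbf L}$, and the uniform distribution is stationary. From a uniform start it makes $\bar dt$ jumps in expectation by time $t$. We write $\mathbb E_i$ and $\operatorname{Var}_i$ for a walk started at $i$.

Stopped at an independent exponential time of rate 1, the walk from $i$ ends at $j$ with probability $\int_0^\infty e^{-t}(e^{-t\mathbf L})_{ij}\,dt=\omega_{ij}$. This is the absorbing walk of [4]. The opinion at its endpoint is unbiased for $z_i$, but can have constant variance even when all expressed opinions are nearly equal.

### 4.2 Time-Averaged Sampling

Let $\tau$ be the sum of two independent exponential variables of rate 1, so that $\tau$ has density $te^{-t}$. A *sample from $i$* is
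$$Y=\frac1\tau\int_0^\tau s_{X_t}\,dt,\qquad X_0=i,$$
where $\tau$ is independent of the walk.

**Lemma 4.1.** *We have $Y\in[0,1]$ and $\mathbb E_iY=z_i$. A sample from a uniformly random node takes expected time $O(1+\bar d)$.*

*Proof.* The sample is a convex combination of internal opinions, and
$$\mathbb E_iY=\int_0^\infty e^{-t}\int_0^t(e^{-a\mathbf L}s)_i\,da\,dt=\int_0^\infty e^{-a}(e^{-a\mathbf L}s)_i\,da=z_i.$$
Computing $Y$ takes constant time per visited node. The expected number of jumps is $\bar d\,\mathbb E\tau=2\bar d$. ∎

The next lemma is the reason for using the whole trajectory.

**Lemma 4.2.** *Let $\phi_i=\mathbb E_i(Y-\sigma)^2$. Then*
$$\sum_i\operatorname{Var}_i(Y)\le2z^\top\mathbf Lz\qquad\text{and}\qquad\|\phi\|\le3\|\bar z\|.$$

*Proof.* By stationarity, $\sum_i\mathbb E_i[s_{X_a}s_{X_b}]=s^\top e^{-|a-b|\mathbf L}s$. Hence $\sum_i\mathbb E_iY^2=s^\top g(\mathbf L)s$, where
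$$g(\lambda)=2\int_0^1(1-x)\,\mathbb Ee^{-\lambda\tau x}\,dx=2\int_0^1\frac{1-x}{(1+\lambda x)^2}\,dx=\int_0^1\frac{2x}{1+\lambda x}\,dx.$$
The last step is integration by parts. The last integrand is concave in $x$, so
$$g(\lambda)\le\frac2{2+\lambda}\le\frac{1+2\lambda}{(1+\lambda)^2}.$$
Since $s=(\mathbf I+\mathbf L)z$, we get $\sum_i\mathbb E_iY^2\le\|z\|^2+2z^\top\mathbf Lz$. This proves the first inequality.

For the second, put $y=s-\sigma\mathbf 1$, so that $|y_i|\le1$ and $\mathbf\Omega y=\bar z$. Let $\mathbf F_w=\int_0^we^{-b\mathbf L}\,db$. For every $\lambda\ge0$,
$$(1+\lambda)\int_0^we^{-b\lambda}\,db\le w+1,$$
and therefore $\|\mathbf F_wy\|\le(1+w)\|\bar z\|$. By the Markov property, the vector with entries $\mathbb E_i(\int_0^ty_{X_a}\,da)^2$ equals
$$2\int_0^te^{-a\mathbf L}\big(y\circ\mathbf F_{t-a}y\big)\,da,$$
where $\circ$ is the entrywise product. Neither $e^{-a\mathbf L}$ nor entrywise multiplication by $y$ increases the norm. So this vector has norm at most $(2t+t^2)\|\bar z\|$. Dividing by $t^2$ and averaging over $t=\tau$ gives $\|\phi\|\le(2\,\mathbb E\tau^{-1}+1)\|\bar z\|=3\|\bar z\|$. ∎

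## 5 Fast Sampling Method for Opinion-Based Quantities

### 5.1 Definitions of Opinion-Based Quantities

As in [2, 4], let
$$D=z^\top\mathbf Lz,\quad P=\|\bar z\|^2,\quad I=\|s-z\|^2,\quad C=\|z\|^2,\quad DC=s^\top z.$$
All five lie in $[0,n]$. From $s=(\mathbf I+\mathbf L)z$ and the definition of $\sigma$,
$$DC=D+C,\qquad\|s\|^2=C+2D+I,\qquad P=C-n\sigma^2.\tag{1}$$

### 5.2 Estimating Opinion-Based Quantities

A *trial* chooses independent uniform nodes $u,v$, and lets $w$ be the endpoint of an absorbing walk from $u$. Given these nodes, it draws independent samples $Y_u,Y_u'$ from $u$, $Y_v,Y_v'$ from $v$, and $Y_w$ from $w$. It returns
$$\xi_D=s_u(Y_u-Y_w),\qquad\xi_P=\tfrac12(Y_u-Y_v)(Y_u'-Y_v'),$$
$$\xi_C=Y_uY_u',\qquad\xi_{DC}=s_uY_u,\qquad\xi_I=(s_u-Y_u)(s_u-Y_u').$$

**Lemma 5.1.** *A trial takes expected time $O(1+\bar d)$, and $\mathbb E\xi_Q=Q/n$ for all five quantities. Moreover, $|\xi_I|\le1$, and $\mathbb E\xi_Q^2\le36Q/n$ for $Q\in\{D,P,C,DC\}$.*

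> **Algorithm 1: TA-QE$(\mathcal G,s,\epsilon,\delta)$**
> 1. Let $p=\lceil576/\epsilon^2\rceil$, and let $l$ be the least odd integer with $l\ge\log_2(5/\delta)$.
> 2. Run $l$ independent groups of $p$ independent trials.
> 3. For each $Q$, return $\widehat Q=n\cdot(\text{median of the }l\text{ group means of }\xi_Q)$.

We can now state the main theorem. Its proof, including the procedures for (b) and (c), is in the appendix.

**Theorem 5.2.** *Let $0<\epsilon,\delta<1/2$. For every graph and every $s\in[0,1]^n$, each of the following guarantees holds with probability at least $1-\delta$.*

*(a) In expected time $O((1+\bar d)\epsilon^{-2}\log\frac1\delta)$, Algorithm 1 returns estimates satisfying*
$$|\widehat Q-Q|\le\epsilon\sqrt{nQ}\le n\epsilon\quad\text{for all }Q\in\{D,P,C,DC\},\qquad|\widehat I-I|\le n\epsilon.$$

*(b) In expected time $O((1+\bar d)\epsilon^{-2}\log\frac1\epsilon\log\frac1\delta)$, one can compute $\widehat I$ with $|\widehat I-I|\le\epsilon\sqrt{nI}$.*

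*(c) If $Q\in\{D,P,C,DC\}$ is positive, then in expected time $O(\frac{n+m}{\epsilon^2Q}\log\frac1\delta)$ one can compute $\widehat Q$ with $|\widehat Q-Q|\le\epsilon Q$.*

*None of the algorithms needs to know $m$, $Q$ or any spectral parameter.*

## 6 Lower Bounds for Opinion-Based Quantities

### 6.1 Absolute and Relative Error

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge1/c$ be a multiple of 4, let $1\le d<n/2$ be an integer, and put $m=nd/2$. Let $0<\epsilon,\delta\le c$. Let $Q$ be any of the five quantities and $k=n$, or let $Q=D$ and $1/c\le k\le n$.*

*Then there is a family of $d$-regular graphs on $n$ nodes, with opinions in $\{0,1\}$ and $ck\le Q\le k$, that is hard in the following sense. Any algorithm that estimates $Q$ within $\epsilon k$ with probability at least $1-\delta$ on every member makes, on some member, an expected number of queries at least*
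$$c\,m\cdot\min\Big\{1,\frac{\log(1/\delta)}{\epsilon^2k}\Big\}.$$

For $k=n$ the bound is $\Omega(d\min\{n,\epsilon^{-2}\log\frac1\delta\})$. It is matched by the better of Theorem 5.2(a) and reading the whole input.

Since $Q\le k$ on the family, the bound also applies to relative error $\epsilon$. Thus Theorem 5.2(c) is optimal for $D$ at every scale between a constant and $n$, whenever $m\ge n$ and its bound is below $m$. For $P$, $C$ and $DC$, we may add isolated nodes of opinion $0$ (opinion $1/2$ for $P$), which changes neither $Q$ nor $m$. This gives the same conclusion at all scales from order $\sqrt m$ to order $n$.

### 6.2 Internal Conflict

The additional logarithm in Theorem 5.2(b) cannot be removed.

**Theorem 6.2.** *There is an absolute constant $c>0$ such that, for every integer $d\ge1$ and all $0<\epsilon,\delta\le c$, the following holds for infinitely many $n$. Suppose an algorithm achieves $|\widehat I-I|\le\epsilon\sqrt{nI}$ with probability at least $1-\delta$ on every $n$-node input with $d\le\bar d\le5d$. Then on one such input its expected number of queries is at least $c\,d\,\epsilon^{-2}\log\frac1\epsilon\log\frac1\delta$.*

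## 7 Conclusions

We determined the query complexity of estimating the five FJ quantities within $n\epsilon$. We also determined, on large graphs, the complexity of the finer error $\epsilon\sqrt{nQ}$, for which internal conflict is harder than the other four by a logarithmic factor.

The results are theoretical, and we have not optimized the constants or run experiments. The optimal cost of relative error for $P$, $C$ and $DC$ below the scale $\sqrt m$ is left open.

## A Appendix

### A.1 Probabilistic Inequalities

**Medians.** Suppose each of $l$ independent estimates, with $l$ odd, misses an interval with probability at most $\pi$. Their median misses it only if at least half of them do, which has probability at most $(4\pi)^{l/2}$.

**Hoeffding's inequality [16].** The mean of $N$ independent variables in an interval of length 1 deviates from its expectation by at least $t$ with probability at most $2e^{-2Nt^2}$.

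**Freedman's inequality [17].** Suppose a martingale starts at 0, has increments at most $R$ in absolute value, and has conditional variances summing to at most $W$. Its final absolute value is at least $t$ with probability at most $2\exp(-t^2/(2W+2Rt/3))$.

**The Bretagnolle–Huber inequality [18].** For distributions $\nu,\nu'$ and an event $A$, we have $\nu(A)+\nu'(A^c)\ge\frac12e^{-\mathrm{KL}(\nu\|\nu')}$. Consequently, if a test errs with probability at most $2\delta$ under each distribution and $\delta\le1/64$, then
$$\mathrm{KL}(\nu\|\nu')\ge\tfrac12\ln(1/\delta).\tag{2}$$

### A.2 Proof of Lemma 5.1

Since $\mathbf\Omega$ is doubly stochastic, $w$ is uniform. The time bound follows from Section 4.1 and Lemma 4.1.

Conditioning on $u,v,w$ gives the stated means for $C$, $DC$ and $I$. It also gives
$$\mathbb E\xi_P=\tfrac12\mathbb E(z_u-z_v)^2=\frac Pn,\qquad\mathbb E\xi_D=\frac{s^\top(z-\mathbf\Omega z)}n=\frac{DC-C}n=\frac Dn.$$
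Clearly $|\xi_I|\le1$. The variables $\xi_C$ and $\xi_{DC}$ lie in $[0,1]$, so their second moments are at most their means.

For disagreement, conditional independence gives
$$\mathbb E\xi_D^2\le\mathbb E(Y_u-Y_w)^2=\frac2n\sum_i\operatorname{Var}_i(Y)+\frac2nz^\top(\mathbf I-\mathbf\Omega)z\le\frac{6D}n.$$
Here we used Lemma 4.2 and $\mathbf I-\mathbf\Omega=\mathbf L\mathbf\Omega\preceq\mathbf L$.

For polarization, $\mathbb E[(Y_u-Y_v)^2\mid u,v]\le2(\phi_u+\phi_v)$. The two factors of $\xi_P$ are conditionally independent, so Lemma 4.2 gives
$$\mathbb E\xi_P^2\le\mathbb E(\phi_u+\phi_v)^2\le\frac{4\|\phi\|^2}n\le\frac{36P}n.\qquad∎$$

### A.3 Proof of Theorem 5.2

Throughout, $q=Q/n$ and $l$ is as in Algorithm 1. In particular, $l\ge3$.

**Part (a).** For $Q\ne I$, a group mean has variance at most $\epsilon^2q/16$. By Chebyshev's inequality it is within $\epsilon\sqrt q$ of $q$ except with probability $1/16$. For $I$, the same holds with error $\epsilon$. Each median therefore fails with probability at most $2^{-l}\le\delta/5$. A union bound and Lemma 5.1 finish the proof.

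**Part (b).** Put $\rho=\epsilon/5$ and $J=\lceil\log_2(1/\rho)\rceil$. Fix a node $u$ and let $\mu=s_u-z_u$. A *draw* is $s_u-Y$ for a fresh sample $Y$ from $u$. It has mean $\mu$ and lies in an interval of length 1. We construct an unbiased estimator of $\mu^2$.

For $0\le j<J$, *test $j$* takes up to $J$ batches of $2\cdot4^j$ draws. After each batch, it rejects if the mean of all its draws so far has absolute value below $2\cdot2^{-j}$. It accepts if it never rejects.

By Hoeffding's inequality, the mean of $h$ batches deviates from $\mu$ by at least $2^{-j}$ with probability at most $2e^{-4h}$. This has two consequences.

- If $|\mu|\le2^{-j}$, the test accepts with probability at most $2e^{-4J}\le\rho^2$, and uses at most $3\cdot4^j$ draws in expectation.
- If $|\mu|\ge3\cdot2^{-j}$, it rejects with probability at most $\sum_{h\ge1}2e^{-4h}<1/8$.

Let $K$ be the index of the first accepting test, or $J$ if none accepts. Independently choose $B\in\{0,\dots,J\}$ with $\Pr[B\ge j]=4^{-j}$. Run the tests in order until one accepts, omitting those with index above $B$. This determines whether $K\le B$, and if so determines $K$.

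If $K\le B$, output $\zeta=4^KUU'$, where $U$ and $U'$ are each the mean of $4^K$ fresh draws. Otherwise output $\zeta=0$. Conditioning on $K$ gives $\mathbb E\zeta=\mu^2$ and
$$\mathbb E\zeta^2\le\mathbb E\big[4^K(\mu^2+4^{-K}/4)^2\big]\le2\mu^4\,\mathbb E4^K+\tfrac18\mathbb E4^{-K}.$$

Let $j_0$ be the least $j\ge0$ with $|\mu|>2^{-j}$, with $j_0=\infty$ if $\mu=0$. If $\mu\ne0$, then $4^{j_0}\mu^2\le4$, and the second consequence gives $\Pr[K\ge j_0+2+i]\le8^{-i}$ for $i\ge0$. Hence $\mathbb E4^K\le32\cdot4^{j_0}$, and the first term above is at most $256\mu^2$. For the second term, split into the cases $K\ge j_0$, $K=J$ and $K<\min\{j_0,J\}$. This gives $\mathbb E4^{-K}\le\mu^2+\rho^2+\frac43\rho^2$. Altogether,
$$\mathbb E\zeta^2\le257(\mu^2+\rho^2).$$

Test $j$ is run with probability $4^{-j}\Pr[K\ge j]$. In expectation, the tests with $j<j_0$ therefore use at most $3J$ draws. The remaining tests use at most $2J\sum_{j\ge j_0}\Pr[K\ge j]\le8J$, and the final step uses 2. So the expected number of draws is at most $13J$, for every $u$.

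Whether a draw is made depends only on the past. By Wald's identity, the expected time is $O(J)$ times the expected time of one sample from $u$. For uniform $u$ we thus obtain an estimator with mean $q=I/n$, second moment at most $257(q+\rho^2)$, and expected time $O((1+\bar d)J)$.

Let $\hat q$ be the median of $l$ means of $\lceil16\cdot257/\rho^2\rceil$ independent copies. As in (a), with probability at least $1-\delta$,
$$|\hat q-q|\le\rho\sqrt q+\rho^2.$$
Return $0$ if $\hat q\le3\rho^2$, and $n\hat q$ otherwise.

If $q\le\rho^2$, the output is $0$ and the error is $nq\le n\rho\sqrt q$. If $q>\rho^2$, then $|\hat q-q|\le2\rho\sqrt q$, and rounding to $0$ adds at most $3\rho^2\le3\rho\sqrt q$. In both cases the error is at most $5n\rho\sqrt q=\epsilon\sqrt{nI}$.

**Part (c).** Put $\Gamma=9216/\epsilon^2$. In round $j=0,1,\dots$, run $l$ fresh groups of $2^j$ trials, and let $S_j$ be the median of the group sums of $\xi_Q$. At the first round with $S_j\ge\Gamma$, return $nS_j/2^j$.

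Let $x_j=2^jq/\Gamma$. A group sum has mean $\Gamma x_j$ and variance at most $36\Gamma x_j$. Call round $j$ *good* if
$$|S_j-\Gamma x_j|\le\tfrac\epsilon2\Gamma\max\{1,x_j\}.$$
By Chebyshev's inequality, one group sum violates this bound with probability at most $\min\{x_j,x_j^{-1}\}/64$. So the round is bad with probability at most $4^{-l}\min\{x_j,x_j^{-1}\}^{3/2}$. These probabilities sum to at most $4^{1-l}\le\delta$.

A good round can stop only if $x_j\ge1/2$, and then its relative error is at most $\epsilon$. A good round with $x_j\ge2$ always stops, so such a round is passed with probability at most $x_j^{-3/2}$. The expected number of trials is therefore
$$\frac{l\Gamma}q\sum_jx_j\Pr[\text{round }j\text{ is run}]=O(l\Gamma/q).$$
Wald's identity and $(1+\bar d)n=n+2m$ give the time bound. ∎

### A.4 Proof of Theorem 6.1

**The graphs.** Fix a $d$-regular graph $H$ with $n/2$ nodes and $M=m/2$ edges. For $x\in\{0,1\}^{E(H)}$, the graph $\mathcal G_x$ has nodes $(v,b)$ with $v\in V(H)$ and $b\in\{0,1\}$, and node $(v,b)$ has opinion $b$. Each edge $e=uv$ of $H$ gives the two edges joining $(u,b)$ to $(v,b\oplus x_e)$. Adjacency lists are ordered as in $H$. The graph is simple and $d$-regular, and any query can be answered by reading at most one bit of $x$.

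Let $\Phi(x)=|Q(\mathcal G_x)-Q(\mathcal G_0)|$. At $x=0$ we have $z=s$. By (1), for $Q=D,I,C,P,DC$ the function $\Phi$ equals $D$, $I$, $2D+I$, $2D+I$, $D+I$, respectively. An estimate of $Q$ thus gives an estimate of $\Phi$ with the same error. Put
$$K=\frac k{200},\quad\eta=200\epsilon,\quad p_1=\frac KM,\quad a=\frac1{200\cdot49^2},\quad a'=\frac{a^3}{2048}.$$
Then $\epsilon k=\eta K$ and $dp_1\le1/2$.

The hard family consists of the $\mathcal G_x$ with $a'K\le\Phi(x)\le17K$. At $x=0$ we have $D=I=0$, $P=n/4$ and $C=DC=n/2$. Hence every member satisfies $a'K\le Q\le k$.

**Step 1: bounded differences.** Inserting or deleting an edge changes $z$ by $\mathbf\Omega'(\mathbf L-\mathbf L')z$, where primes denote the new graph. This vector has $\ell_1$-norm at most 2, because $\mathbf\Omega'$ is doubly stochastic. Each quantity is a sum of 2-Lipschitz functions of the coordinates $z_i$; for $D$, use $D=\sum_iz_i(s_i-z_i)$. Flipping a bit changes four edges, so it changes $\Phi$ by at most 16.

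**Step 2: the mean.** Let the bits be independent Bernoulli$(p)$ with $p\le p_1$, and let $F(p)=\mathbb E\Phi$. We have $\mathbb E\,s^\top\mathbf Ls=2Mp$. The absolute value of each entry of $\mathbf Ls$ is Binomial$(d,p)$, so
$$\mathbb E\|\mathbf Ls\|^2\le ndp(1+dp)\le6Mp.$$
For $\lambda\ge0$ we have $\lambda\le49\lambda/(1+\lambda)^2+\lambda^2/6$, as one sees by separating $\lambda\le6$ from $\lambda>6$. Hence $s^\top\mathbf Ls\le49D+\|\mathbf Ls\|^2/6$, and so $\mathbb ED\ge Mp/49$.

Also $D=z^\top(s-z)\le\sqrt{nI}$, so $\mathbb EI\ge(\mathbb ED)^2/n$. Recall that $n=200K$ when $Q=I$. Together with Step 1, in all cases
$$aK(p/p_1)^2\le F(p)\le16K\,p/p_1.\tag{3}$$

**Step 3: two nearby distributions.** Assume $\eta\le a'$, and let $p_0=ap_1/32$. By (3), $F(p_1)-F(p_0)\ge aK/2$. Divide $[p_0,p_1]$ into $\lfloor a/(10\eta)\rfloor$ equal intervals. The endpoints $p,p'$ of one of them satisfy
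$$F(p')-F(p)\ge5\eta K,\qquad|p'-p|\le20\eta p_1/a.$$
Put $y=\eta^2K$. For an absolute constant $A$, the divergence between the two Bernoulli distributions is at most
$$\frac{(p-p')^2}{p'(1-p')}\le\frac{Ay}M.$$

**Step 4: concentration.** Under either distribution, call $x$ *typical* if $\Phi(x)$ is within $\eta K$ of its mean. By (3), typical inputs belong to the hard family. The martingale that exposes the bits one at a time has increments at most 16 and total conditional variance at most $256K$. By Freedman's inequality, $x$ is atypical with probability at most $\beta=2e^{-y/600}$.

**Step 5: counting queries.** Choose an absolute constant $y_0$ so large that $y\ge y_0\ln(1/\delta)$ and $\delta\le1/64$ imply $\beta\le\min\{\delta,1/(4Ay)\}$. First assume $y\ge y_0\ln(1/\delta)$.

Comparing the estimate of $\Phi$ with $(F(p)+F(p'))/2$ distinguishes the two distributions with error at most $2\delta$. Let $T\le M$ be the number of distinct bits read. By the chain rule, the divergence between the two transcripts, including the algorithm's random seed, is at most $(Ay/M)\,\mathbb E_pT$. Inequality (2) gives
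$$\mathbb E_pT\ge\frac{M\ln(1/\delta)}{2Ay}.$$
Atypical inputs contribute at most $M\beta$, which is at most half of the right side. So some member of the family requires $M\ln(1/\delta)/(4Ay)$ queries in expectation. Since $y=200\epsilon^2k$, this is the claimed bound.

If instead $y<y_0\ln(1/\delta)$, increase $\epsilon$ and $\delta$ until equality holds, keeping $\eta\le a'$ and $\delta\le1/64$. This is possible once $k$ exceeds an absolute constant. It only weakens the requirement on the algorithm, and the preceding bound becomes $\Omega(M)$. ∎

### A.5 Proof of Theorem 6.2

**The blocks.** Put $R=\lfloor1/(4\epsilon)\rfloor$ and $k=dR$. By the choice of $c$, we may assume $R$ is large. A block has three layers $V^0,V^+,V^-$, each a copy of $\{1,\dots,k\}$. There are also $R$ hubs, each adjacent to all of $V^0$, and every node of $V^+\cup V^-$ has $R$ private leaves. Opinions are $1/2$ on $V^0$ and the hubs, $1$ on $V^+$ and its leaves, and $0$ on $V^-$ and its leaves.

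Each pair $\{u,v\}\subset\{1,\dots,k\}$ has a hidden symbol, which determines three more edges:

| Symbol | Edges |
|---|---|
| $0$ | $u^0v^0,\ u^+v^+,\ u^-v^-$ |
| $+$ | $u^0v^+,\ u^+v^0,\ u^-v^-$ |
| $-$ | $u^0v^-,\ u^-v^0,\ u^+v^+$ |

A block has between $2kR$ and $3kR$ nodes and $3\binom k2+3kR$ edges, so its average degree lies in $[d,5d]$. Degrees do not depend on the symbols. With adjacency lists in a fixed order, each query reads at most one symbol.

In a block of *bias* $\Delta$, the symbols are independent and equal $\pm$ with probabilities $(1\pm\Delta)/(2k)$. Let $a_v^\pm$ count the symbols $\pm$ at $v$, and put $a_v=a_v^++a_v^-$. Then $\mathbb Ea_v\le1$ and $\mathbb Ea_v^2\le2$. Let $S$ be the number of $+$ symbols minus the number of $-$ symbols.

The vector $y=\mathbf Ls$ equals $(a_v^--a_v^+)/2$ at $v^0$, equals $\pm a_v^\pm/2$ at $v^\pm$, and vanishes elsewhere. Thus $\mathbb E\|y\|^2\le k$, and the sum of $y$ over $V^0$ is $-S$. Note also that $s-z=\mathbf\Omega y$.

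**Step 1: an unbiased block has $\mathbb EI\le3d$.** Let $\mathbf\Omega_0$ be the forest matrix of the spanning subgraph formed by the hub and leaf edges. Then $I=\|\mathbf\Omega y\|^2\le y^\top\mathbf\Omega y\le y^\top\mathbf\Omega_0y$.

At the center of a star with $R$ leaves, the diagonal entry of $\mathbf\Omega_0$ is $2/(R+2)$. Zero-sum vectors supported on $V^0$ are eigenvectors of $\mathbf\Omega_0$ with eigenvalue $1/(R+1)$. Splitting $y$ on $V^0$ into its constant and zero-sum parts gives
$$I\le\frac2R\|y\|^2+\frac{S^2}k.$$
At bias 0 we have $\mathbb ES^2\le k/2$. Hence $\mathbb EI\le2d+1/2\le3d$.

**Step 2: a block of bias $\Delta$ has $\mathbb EI\ge k\Delta^2/72$.** Let $h$ be the indicator vector of $V^0$ and the hubs. Then $-S=h^\top y=((\mathbf I+\mathbf L)h)^\top(s-z)$. Moreover,
$$\mathbb E\|(\mathbf I+\mathbf L)h\|^2\le R+\sum_v\mathbb E[(1+a_v)^2+a_v^2]\le8k,\qquad\mathbb ES=\frac{(k-1)\Delta}2\ge\frac{k\Delta}3.$$
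The Cauchy–Schwarz inequality gives the claim.

**Step 3: the hypotheses.** Put
$$\gamma=720/R,\qquad\theta_j=8^{-j},\qquad\Delta_j=\tanh\theta_j,\qquad\alpha_j=\gamma/\Delta_j^2.$$
Let $J$ be the largest index with $\alpha_J\le1/2$. Then $J=\Theta(\log R)$ and $\sum_{j=1}^J\alpha_j\le1$.

The input is a disjoint union of $B$ independent blocks. Under hypothesis 0, all blocks are unbiased. Under hypothesis $j\in\{1,\dots,J\}$, each block independently has bias $\Delta_j$ with probability $\alpha_j$, and is otherwise unbiased. By Step 2, the expected internal conflict per block is then at least $\gamma k/72=10d$.

Internal conflict is additive over blocks. For large $B$, the law of large numbers shows that, with probability at least $1-\delta$, we have $I\le4dB$ under hypothesis 0 and $I\ge9dB$ under any given hypothesis $j\ge1$. Since $n\le3dBR^2$, the permitted error is at most $\frac12\sqrt{dB\,I}$. Comparing $\widehat I$ with $6dB$ therefore distinguishes hypothesis 0 from each hypothesis $j$ with error at most $2\delta$.

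Let $\mathrm{KL}_j$ be the divergence of the transcript under hypothesis 0 from that under hypothesis $j$. By (2),
$$\sum_{j=1}^J\mathrm{KL}_j\ge\tfrac12J\ln(1/\delta).\tag{4}$$

**Step 4: one query is informative at few scales.** We may assume that no symbol is read twice. If block $i$ has so far revealed $n^+$ plus symbols and $n^-$ minus symbols, put
$$\Lambda_{ji}=(1+\Delta_j)^{n^+}(1-\Delta_j)^{n^-}.$$
We claim that, for each block and at each time, at most two indices $j$ have $\Lambda_{ji}\in[3/2,4]$.

With $e=n^+-n^-$ and $t=n^++n^-$, we have $\ln\Lambda_{ji}=e\theta_j-t\ln\cosh\theta_j$. On $[0,1]$ we have $\theta^2/4\le\ln\cosh\theta\le\theta^2/2$. Let $\theta$ be the largest of the $\theta_j$ in question. Its logarithm $\ln\Lambda_{ji}$ is positive, which forces $e>0$ and $t<4e/\theta$. Every $\theta_j\le\theta/8$ then satisfies
$$\tfrac34e\theta_j\le\ln\Lambda_{ji}\le e\theta_j.$$
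Two such logarithms differ by a factor of at least 6, whereas $\ln4/\ln(3/2)<4$. This proves the claim.

**Step 5: the total information.** The likelihood ratio of the transcript, hypothesis $j$ to hypothesis 0, is $\prod_i(1+\alpha_j(\Lambda_{ji}-1))$. Under hypothesis 0, reading a symbol in block $i$ multiplies $\Lambda_{ji}$ by each of $1\pm\Delta_j$ with probability $1/(2k)$, and otherwise leaves it unchanged. So $\Lambda_{ji}$ is a martingale of mean 1 over finitely many reads. At termination,
$$\mathrm{KL}_j=\mathbb E_0\sum_i\psi\big(\alpha_j(\Lambda_{ji}-1)\big),\qquad\psi(x)=x-\ln(1+x).$$
For $x\ge-1/2$ we have $\psi(x)\le\min\{x^2,|x|\}$.

Let $f,g$ be the convex $C^1$ functions on $[0,\infty)$ that vanish together with their derivatives at 1 and satisfy $f''=2\cdot\mathbb 1_{[0,3]}$ and $g''=\mathbb 1_{[2,3]}$. Then $f(\Lambda)=(\Lambda-1)^2$ for $\Lambda\le3$, and $g(\Lambda)=\Lambda-5/2$ for $\Lambda\ge3$. Consequently,
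$$\psi(\alpha_j(\Lambda-1))\le\Psi_j(\Lambda):=\alpha_j^2f(\Lambda)+4\alpha_jg(\Lambda).$$

One read in block $i$ increases $\Psi_j(\Lambda_{ji})$, in expectation, by at most $\Lambda_{ji}^2\Delta_j^2/(2k)$ times the supremum of $\Psi_j''$ on $[(1-\Delta_j)\Lambda_{ji},(1+\Delta_j)\Lambda_{ji}]$. Since $\Delta_j\le1/8$, the function $f$ contributes only when $\Lambda_{ji}\le4$, and $g$ only when $\Lambda_{ji}\in[3/2,4]$. The expected increase is therefore at most
$$\frac\gamma k\big(16\alpha_j+32\cdot\mathbb 1[\Lambda_{ji}\in[3/2,4]]\big).$$
By Step 4 and $\sum_j\alpha_j\le1$, the sum over $j$ is at most $80\gamma/k$.

Initially every $\Psi_j(\Lambda_{ji})$ is zero. So if $T$ is the number of symbols read, then $\sum_j\mathrm{KL}_j\le(80\gamma/k)\,\mathbb E_0T$. Combining this with (4),
$$\mathbb E_0T\ge\frac{kJ\ln(1/\delta)}{160\gamma}=\Omega\Big(dR^2\log R\,\log\frac1\delta\Big)=\Omega\Big(d\,\epsilon^{-2}\log\frac1\epsilon\log\frac1\delta\Big).$$
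Some input in the support of hypothesis 0 requires at least this many queries in expectation. ∎
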